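# The Critical Temperature of LPGD: A Sharp Threshold and an Order Barrier for Strongly Convex Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian Proximal Gradient Descent (LPGD) backpropagates through an optimization layer by shifting its cost by $\tau$ times the loss gradient and solving again. We determine how large $\tau$ may be when a $\mu$-strongly convex layer, whose linear cost is learned, is followed by a convex $\beta$-smooth loss. If the backbone Jacobian has full row rank and condition number at most $\kappa$, the critical value of $\tau\beta/\mu$ for both lower and upper LPGD is
$$T_\kappa=3\tan^2\!\Big(\frac\pi6+\frac23\arctan\frac1\kappa\Big)-1,\qquad T_1=8 .$$
Below it, the updates vanish for small learning rates, and the loss converges linearly to its minimum if the layer is also smooth and the loss strongly convex. Above it, there are instances with attracting limit cycles. For the average of the two methods, the critical value is zero. More generally, on one fixed layer in $\mathbb R^4$ with one quadratic loss, every fixed finite-difference rule with two or more perturbed solver calls has an attracting cycle at every temperature.

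## 1. Introduction

LPGD (Paulus et al., 2024) replaces the derivative of an optimization layer by a finite difference of solver outputs, taken along the loss gradient with a step $\tau$ called the temperature. It has a lower, an upper and an average variant, corresponding to forward, backward and central differences. Paulus et al. prove that the update tends to the true gradient as $\tau\to0$. Their experiments favour finite temperatures and the average variant, but their analysis does not say whether training converges in that regime.

The obstacle is the step that makes LPGD cheap. With the exact loss in the perturbed problem, the update is the gradient of one fixed envelope. LPGD linearizes the loss at the current solution, so its envelope changes with every iterate. We ask how much of the temperature range survives this linearization, and whether a more accurate difference formula enlarges it.

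We answer both questions for strongly convex layers with a learned linear cost, smooth convex losses, and backbones whose Jacobian has full row rank.

- **One-sided differences have an exact critical temperature.** The updates of lower and upper LPGD vanish at small learning rates when $\tau\beta/\mu<T_\kappa$ (Theorem 6.1). For every larger value than $T_\kappa$, each method cycles on some instance on which gradient flow converges linearly (Theorem 6.2).
- **The average variant has a much smaller safe range.** For an $L$-smooth layer, a strongly convex loss and $\kappa=1$, its critical value is $\Theta(\sqrt{\mu/L})$ as $L/\mu\to\infty$ (Theorem 6.3).
- **Higher-order differences have no safe temperature.** A single instance makes every fixed rule with at least two perturbed calls cycle at every $\tau>0$ (Theorem 6.4). This includes every rule of order at least two.

In this class, therefore, the one-sided updates are the only fixed difference rules with a positive worst-case critical temperature.

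## 2. Related work

Perturbing a solver along the loss gradient goes back to Domke (2010). Vlastelica et al. (2020) use finite perturbations for combinatorial solvers, and Minervini et al. (2023) adapt their size. Zhao et al. (2026) prove finite-time guarantees for a solver-agnostic layer by choosing the perturbation proportional to the target accuracy. We keep it fixed.

Another line of work perturbs with the exact loss. Forward, backward and centered equilibrium propagation are then gradient descent on surrogate losses (Scellier et al., 2023), and higher-order differences improve the complexity bounds for stochastic bilevel optimization (Chen et al., 2025). Our counterexamples come from the linearization and do not apply to those methods. Linearized nudges also occur in dual propagation, where Høier and Zach (2024) study the stability of inference. Sun and Sun (2023) analyse a related linearized scheme for differences of Moreau envelopes. We are not aware of an earlier exact temperature threshold, or of an order barrier, for the training dynamics of LPGD.

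We borrow two tools. Lemma 5.1 is a tangent bound for the cardioid that describes compositions of two firmly nonexpansive maps (Ryu et al., 2022; Huang et al., 2020). Building counterexamples by interpolating a rotationally symmetric cycle is an idea used for the heavy-ball method by Goujaud et al. (2023), based on Taylor et al. (2017). Our cycles must persist as the learning rate tends to zero, and we prescribe Hessians as well as gradients to make them attracting.

## 3. Problem Setup

The layer is
$$x^*(c)=\arg\min_{x\in\mathbb R^n}\ \langle c,x\rangle+\Omega(x),$$
where $\Omega$ is proper, closed and $\mu$-strongly convex. It may be nonsmooth and may encode constraints, so projections, softmax and strongly convex quadratic programs are included. The loss $\ell:\mathbb R^n\to\mathbb R$ is convex with $\beta$-Lipschitz gradient, and $\ell_*=\inf_{\operatorname{dom}\Omega}\ell>-\infty$. The backbone $c=W(\theta)$ has a Lipschitz Jacobian satisfying, for some $\sigma>0$ and $\kappa\ge1$,
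$$\sigma^2I\preceq DW\,DW^\top\preceq\kappa^2\sigma^2I .$$
Full-batch training on a dataset is covered by stacking the samples.

An instance is **regular** if, in addition, $\ell$ is strongly convex and $\Omega$ is finite with $L$-Lipschitz gradient. We then write $K=L/\mu$.

A **stencil** consists of distinct nodes $s_0=0,s_1,\dots,s_m$ and weights $a_0,\dots,a_m$ with
$$a_1,\dots,a_m\ne0,\qquad \sum_ja_j=0,\qquad\sum_ja_js_j=1 .$$
It makes $m$ perturbed solver calls and trains with learning rate $\alpha$ by
$$G(c)=\frac1\tau\sum_{j=0}^m a_j\,x^*\big(c+s_j\tau\nabla\ell(x^*(c))\big),\qquad \theta_{t+1}=\theta_t-\alpha\,DW(\theta_t)^\top G(W(\theta_t)).\tag{1}$$
Up to rescaling $\tau$, the stencils with $m=1$ are **lower LPGD** ($s_1=1$) and **upper LPGD** ($s_1=-1$). **Average LPGD** has nodes $\pm1$ with weights $\pm\frac12$. Second-order accuracy requires $\sum_ja_js_j^2=0$, and hence $m\ge2$.

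For a linear backbone, we say that a stencil **cycles** if both of the following hold.

1. The flow $\dot\theta=-DW^\top G(W(\theta))$ has a nonconstant, exponentially attracting periodic orbit.
2. The orbit has a compact neighbourhood, the *trap*, on which $\|G\|$ and $\ell(x^*)-\ell_*$ are bounded away from zero. Iterates started in the trap never leave it, for all sufficiently small learning rates, constant or not, and all sufficiently small errors in $G$.

## 4. Background: Envelopes & Convex Interpolation

We normalize by setting
$$T=\tau\beta/\mu,\qquad u=-c/\mu,\qquad \phi=(\Omega/\mu)^*,\qquad f=\tau\ell/\mu,\qquad f_*=\tau\ell_*/\mu .$$
Then $\phi$ is convex and $1$-smooth, and $f$ is convex and $T$-smooth. On regular instances $\phi$ is also $1/K$-strongly convex. Write
$$x=\nabla\phi(u),\qquad g=\nabla f(x),\qquad d=-\sum_ja_j\nabla\phi(u-s_jg)=-\tau G,$$
all as functions of $u$. With $h=\alpha\sigma^2/(\mu\tau)$, iteration (1) becomes
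$$u_{t+1}=u_t-hP_td_t+e_t,\qquad I\preceq P_t\preceq\kappa^2I,\qquad\|e_t\|=O(h^2\|d_t\|^2),\tag{2}$$
where $P_t=DW\,DW^\top/\sigma^2$. For a linear backbone, $e_t=0$. Lower and upper LPGD have, respectively,
$$d_-=x-\nabla\phi(u-g),\qquad d_+=\nabla\phi(u+g)-x .$$

The normalized Lagrangian divergence is $D(z|u)=\phi^*(z)+\phi(u)-\langle u,z\rangle\ge\frac12\|z-x\|^2$. The exact envelopes of Paulus et al. are
$$V_-(u)=\min_z\,[f(z)+D(z|u)],\qquad V_+(u)=\max_z\,[f(z)-D(z|u)] .$$
We use $V_+$ only for $T\le1/3$.

We repeatedly use cocoercivity: an $M$-smooth convex function $\varphi$ satisfies $M\langle\nabla\varphi(z)-\nabla\varphi(z'),z-z'\rangle\ge\|\nabla\varphi(z)-\nabla\varphi(z')\|^2$. We also need the following extension theorem.

**Theorem 4.1** (Azagra and Mudarra, 2017, Theorem 1.3). *Let values $\varphi(z)$ and vectors $y(z)$ be given on a set $E\subset\mathbb R^n$. Suppose that*
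$$\varphi(z)-\varphi(z')-\langle y(z'),z-z'\rangle-\tfrac1{2M}\|y(z)-y(z')\|^2\ge0\qquad(z,z'\in E).\tag{3}$$
*Then some convex function on $\mathbb R^n$ with $M$-Lipschitz gradient has these values and gradients on $E$.*

## 5. Method

All proofs are in Appendix B.

### 5.1 Lyapunov Functions

Define $\gamma\in[0,\pi/2)$ and $\psi$ by
$$\cos\gamma=\frac{2\kappa}{1+\kappa^2},\qquad\psi=\frac{\pi-\gamma}3=\frac\pi6+\frac23\arctan\frac1\kappa .$$
The triple-angle formula gives
$$T_\kappa=\frac{\cos\gamma}{\cos^3\psi}=3\tan^2\psi-1\le8 .$$
By the Kantorovich inequality, a symmetric matrix $I\preceq P\preceq\kappa^2I$ turns any vector by an angle of at most $\gamma$. Equality holds for $P=\operatorname{diag}(1,\kappa^2)$ and the vector $(\kappa,1)$.

The error caused by linearization passes through two cocoercive maps, the layer and the loss gradient. The next lemma bounds their combined effect.

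**Lemma 5.1.** *Suppose that $\langle p,q\rangle\ge\cos\gamma\,\|p\|\|q\|$, $\langle q',q\rangle\ge\|q'\|^2$ and $\langle q'',q'\rangle\ge\|q''\|^2$. Then*
$$\langle p,q+Tq''\rangle\ge(1-T/T_\kappa)\langle p,q\rangle .$$

The three variants need different Lyapunov functions.

**Lemma 5.2.** *Consider one of the following cases:*

- *lower LPGD with $T<T_\kappa$, and $V=V_-$;*
- *upper LPGD with $T<T_\kappa$, and $V(u)=f(x)+\phi(u+g)-\phi(u)-\langle x,g\rangle$;*
- *average LPGD on a regular instance with $T\le1/(3\kappa\sqrt K)$, and $V=\frac12(V_-+V_+)$.*

*There is $C=C(T,\kappa)$ such that, for all $u,e$, all $h>0$ and all $I\preceq P\preceq\kappa^2I$,*
$$V(u-hPd+e)\le V(u)-\tfrac hC\|d\|^2+C\big(\|d\|\|e\|+h^2\|d\|^2+\|e\|^2\big),\tag{4}$$
$$\tfrac1C\|d\|^2\le V(u)-f_*\le f(x)-f_*+\|g\|^2 .\tag{5}$$

The second function is the upper envelope of the linearized loss, with the linearization point allowed to move. It works up to $T_\kappa$, although the exact upper envelope can be infinite for $T>1$.

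### 5.2 Rotating Cycles

Identify $\mathbb R^4$ with $\mathbb C^2$, with inner product $\langle z,w\rangle=\operatorname{Re}z^*w$. "Symmetric" always refers to real-linear maps and this inner product.

Take $f(z)=\frac12\langle z,Qz\rangle$, with $Q$ and $P$ Hermitian positive definite. Take $\phi$ smooth and *invariant*, meaning $\phi(e^{it}z)=\phi(z)$. The field $F=-Pd$ then satisfies $F(e^{it}z)=e^{it}F(z)$.

We call $u\ne0$ a **stable rotation** if $F(u)=i\omega u$ for some $\omega>0$ and the map induced on $\mathbb C^2/\mathbb R\,iu$ by
$$J=DF(u)-i\omega=P\sum_ja_jH_j(I-s_jQH_0)-i\omega,\qquad H_j=\nabla^2\phi(u-s_jg),\tag{6}$$
has only eigenvalues with negative real part. The induced map is well defined because equivariance gives $J(iu)=0$.

**Lemma 5.3.** *Suppose that $\phi^*$ is finite. If there is a stable rotation, the stencil cycles. A stable rotation persists, at a nearby point, under $C^1$-small equivariant changes of $F$.*

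A stable rotation depends only on the gradients and Hessians of $\phi$ at the points $v_j=u-s_jg$. These can be prescribed as follows.

**Lemma 5.4.** *Let $0<b<\frac12$ and $0<\epsilon\le b/8$. For $j=0,\dots,m$, let $v_j\ne0$ and $y_j$ be vectors in $\mathbb C^2$, let $\varphi_j\in\mathbb R$, and let $H_j$ be symmetric. Suppose that*
$$bI\preceq H_j\preceq(1-b)I,\qquad H_j(iv_j)=iy_j,\qquad\langle iv_j,y_j\rangle=0,\tag{7}$$
$$\varphi_j-\varphi_k-\langle y_k,v_j-v_k\rangle>\epsilon\|v_j-v_k\|^2+\tfrac4b\|y_j-y_k\|^2\qquad(j\ne k).\tag{8}$$
*Then there is an invariant $\phi\in C^\infty(\mathbb R^4)$ with $\frac\epsilon2I\preceq\nabla^2\phi\preceq(1-\frac b2)I$, $\nabla\phi(v_j)=y_j$ and $\nabla^2\phi(v_j)=H_j$.*

The last condition in (7) explains the difference between the stencils. With one perturbed call, the equation $F(u)=i\omega u$ determines the output $y_1$, and the condition becomes $\langle v_1,P^{-1}u\rangle=0$. We can meet it once $T>T_\kappa$. With two perturbed calls, only a weighted sum of their outputs is determined, and the remaining freedom lets us meet the conditions at any temperature.

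## 6. Method Analysis

We begin with the guarantee for one-sided differences.

**Theorem 6.1.** *In the setting of Section 3, run lower or upper LPGD with $\tau\beta/\mu<T_\kappa$. For each $\theta_0$ there are $\alpha_0,C>0$ such that every constant learning rate $0<\alpha\le\alpha_0$ gives*
$$\sum_{t\ge0}\|G(W(\theta_t))\|^2\le C/\alpha .$$
*If the instance is regular, then also $\ell(x^*(W(\theta_t)))-\ell_*\le C(1-\alpha/C)^t$.*

The threshold cannot be raised for any $\kappa$.

**Theorem 6.2.** *Let $\kappa\ge1$ and $\tau\beta/\mu>T_\kappa$. For each of lower and upper LPGD there is a regular instance on $\mathbb R^4$ on which it cycles. The instance has a $C^\infty$ regularizer, a quadratic loss and a linear backbone of condition number $\kappa$. For $\kappa=1$ the backbone is the identity.*

For example, $T_1=8$, $T_2\approx2.63$ and $T_{10}\approx0.345$, and $T_\kappa\sim16/(3\sqrt3\,\kappa)$ as $\kappa\to\infty$.

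The true gradient flow converges linearly on these instances, since in normalized time $\frac{d}{dt}f(x)\le-\|g\|^2/K^2$. The lower method with the exact loss (LPPM) is gradient descent on $V_-$ at every temperature. The cycles are thus caused by the linearization.

Next we consider stencils with more calls.

**Theorem 6.3.**

*(a) On regular instances with $\tau\beta/\mu\le1/(3\kappa\sqrt K)$, average LPGD satisfies both conclusions of Theorem 6.1.*

*(b) For each stencil with $m\ge2$ there are constants $C,K_0$ with the following property. If $K\ge K_0$ and $\tau\beta/\mu\ge C/\sqrt K$, the stencil cycles on a regular instance on $\mathbb R^4$ with $L/\mu\le K$ and the identity backbone.*

Without a bound on $K$, one instance defeats all these stencils at once. Let
$$\bar Q=\frac13\begin{pmatrix}2&i\\-i&2\end{pmatrix},$$
whose eigenvalues are $1/3$ and $1$.

**Theorem 6.4.** *There is a $1$-strongly convex $\Omega\in C^\infty(\mathbb R^4)$ such that, with the loss $\ell(z)=\frac12\langle z,\bar Qz\rangle$ and the identity backbone, the following hold.*

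*(a) Every stencil with $m\ge2$ cycles at every temperature $\tau>0$.*

*(b) From every initialization, gradient flow converges to the unique minimizer. So do lower and upper LPGD with $\tau<8$ and a sufficiently small constant learning rate.*

Since the traps tolerate errors, they also occur with standard solvers.

**Corollary 6.5.** *In Theorems 6.2 and 6.3(b), the trap survives if $\Omega$ is replaced by a suitable function of either of the following forms:*

- *$\frac\mu2\|x\|^2$ plus a maximum of finitely many affine functions, which gives a quadratic program in epigraph form;*
- *a maximum of finitely many affine functions restricted to a box, which gives a linear program in epigraph form.*

*The update and the loss remain bounded away from zero on the trap.*

**Example 1 (Mean squared error).** In Theorem 6.4, substitute $x'=\bar Q^{1/2}x$ and $c'=\bar Q^{-1/2}\theta$. The iterates $\theta_t$ do not change. The loss becomes $\frac12\|x'\|^2$, and the backbone becomes linear with condition number $\sqrt3$. The order barrier therefore also holds for the squared error.

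**Example 2 (A safeguarded average).** The barrier concerns fixed weights. Replace $d_-$ by the projection of $\frac12(d_-+d_+)$ onto the ball of radius $\eta\|d_-\|$ around $d_-$. This adds an error of norm at most $h\kappa^2\eta\|d_-\|$ to (2). For $T<T_\kappa$ and small $\eta=\eta(T,\kappa)$, inequality (4) absorbs the error, so Theorem 6.1 still holds. The rule returns the central difference whenever that is within relative distance $\eta$ of the forward difference.

## 7. Conclusion

For strongly convex layers with learned linear costs and smooth convex losses, linearizing the loss has an exact price. The lower and upper variants of LPGD are safe for $\tau<T_\kappa\mu/\beta$, and the constant cannot be improved. Averaging them, or using any other fixed stencil with several perturbed calls, reduces the worst-case safe range to zero. A convergence theory for such stencils must either control the conditioning of the layer, restrict the instances in another way, or safeguard the update.

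## References

- Azagra, D. and Mudarra, C. An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. *J. Math. Anal. Appl.*, 2017. arXiv:1603.00241.
- Chen, L., Li, J., Chayti, E. M., and Zhang, J. Faster gradient methods for highly-smooth stochastic bilevel optimization. arXiv:2509.02937, 2025.
- Domke, J. Implicit differentiation by perturbation. *NeurIPS*, 2010.
- Goujaud, B., Taylor, A., and Dieuleveut, A. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- Høier, R. K. and Zach, C. Two tales of single-phase contrastive Hebbian learning. *ICML*, 2024.
- Huang, X., Ryu, E. K., and Yin, W. Tight coefficients of averaged operators via scaled relative graph. *J. Math. Anal. Appl.*, 2020.
- Minervini, P., Franceschi, L., and Niepert, M. Adaptive perturbation-based gradient estimation for discrete latent variable models. *AAAI*, 2023.
- Paulus, A., Martius, G., and Musil, V. LPGD: A general framework for backpropagation through embedded optimization layers. *ICML*, 2024.
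- Ryu, E. K., Hannah, R., and Yin, W. Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry. *Math. Program.*, 2022.
- Scellier, B., Ernoult, M., Kendall, J., and Kumar, S. Energy-based learning algorithms for analog computing: A comparative study. *NeurIPS*, 2023.
- Sun, K. and Sun, X. A. Algorithms for difference-of-convex programs based on difference-of-Moreau-envelopes smoothing. *INFORMS J. Optim.*, 2023.
- Taylor, A., Hendrickx, J., and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
- Vlastelica, M., Paulus, A., Musil, V., Martius, G., and Rolínek, M. Differentiation of blackbox combinatorial solvers. *ICLR*, 2020.
- Zhao, Z., Mo, K.-C., Ho, S.-H., Amos, B., and Wang, K. A fully first-order layer for differentiable optimization. *ICML*, 2026. arXiv:2512.02494.

## A. Limitations

The convergence theorems concern full-batch training of the linear cost. They do not cover learned constraints, rank-deficient backbones or the augmented variant of LPGD. On instances that are not regular, a vanishing update need not mean that the loss is minimal. We leave the boundary case $T=T_\kappa$ open.

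The counterexamples are worst-case constructions. Their basins are open but may be small, and in Theorem 6.4 the location of the cycle depends on the stencil and the temperature. They do not contradict the good empirical performance of the average variant.

## B. Proofs

We use one elementary fact throughout. For $w\ne0$ and any $e$, there is a symmetric $S$ with $Sw=e$ and $\|S\|=\|e\|/\|w\|$, namely a multiple of a reflection or of the identity. If $\langle x,u\rangle>\|x\|^2$, then $\|x-u/2\|<\|u\|/2$. Applying the fact to $u\mapsto x-u/2$ and adding $I/2$ gives
$$\langle x,u\rangle>\|x\|^2\quad\Longrightarrow\quad Hu=x\ \text{ for some symmetric }0\prec H\prec I.\tag{9}$$

### Proof of Lemma 5.1

We may assume $\langle p,q''\rangle<0$. Then all four vectors are nonzero, and the angles
$$\psi_1=\angle(q,q'),\qquad\psi_2=\angle(q',q''),\qquad\psi_3=\angle(q'',-p)$$
lie in $[0,\pi/2)$. Their sum is at least $\angle(q,-p)\ge\pi-\gamma=3\psi$. The hypotheses give $\|q'\|\le\|q\|\cos\psi_1$ and $\|q''\|\le\|q'\|\cos\psi_2$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$,
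$$-\langle p,q''\rangle\le\|p\|\|q\|\cos\psi_1\cos\psi_2\cos\psi_3\le\|p\|\|q\|\cos^3\psi\le\langle p,q\rangle/T_\kappa .\qquad\square$$

### Proof of Lemma 5.2

Write $u'=u-hPd+e$ and $\Delta u=u'-u$.

**Lower variant.** The minimizer defining $V_-$ satisfies $\hat x_-=\nabla\phi(u-\nabla f(\hat x_-))$. We have $V_-=\phi-(\phi^*+f)^*$, which is a $1$-smooth function minus a differentiable convex one. Its gradient is $q_-=x-\hat x_-$. Hence
$$V_-(u')\le V_-(u)+\langle q_-,\Delta u\rangle+\tfrac12\|\Delta u\|^2,\qquad f(\hat x_-)+\tfrac12\|q_-\|^2\le V_-(u)\le f(x).\tag{10}$$
Put
$$q'=\frac{g-\nabla f(\hat x_-)}T,\qquad q''=\frac{\hat x_--\nabla\phi(u-g)}T,$$
so that $d=q_-+Tq''$. By cocoercivity of $\nabla f$ and $\nabla\phi$, Lemma 5.1 applies with $q=q_-$ and $p=Pq_-$. It gives
$$\langle q_-,Pd\rangle\ge(1-T/T_\kappa)\|q_-\|^2 .$$
Taking $P=I$ gives $(1-T/T_\kappa)\|q_-\|\le\|d\|$. Also $\|d\|\le(1+T)\|q_-\|$, because $\|q''\|\le\|q_-\|$. Substituting these bounds in (10) proves (4) and (5).

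**Upper variant.** Smoothness and convexity give
$$\tfrac12\|d\|^2\le\phi(u+g)-\phi(u)-\langle x,g\rangle\le\tfrac12\|g\|^2,$$
which proves (5). Let $x',g'$ correspond to $u'$, and let $\Delta g=g'-g$. Smoothness of $\phi$, convexity of $\phi$ and convexity of $f$ give, respectively,
$$\begin{aligned}
\phi(u'+g')-\phi(u+g)&\le\langle x+d,\Delta u+\Delta g\rangle+\tfrac12\|\Delta u+\Delta g\|^2,\\
\phi(u)-\phi(u')&\le-\langle x,\Delta u\rangle,\\
[f(x')-\langle x',g'\rangle]-[f(x)-\langle x,g\rangle]&\le-\langle x,\Delta g\rangle .
\end{aligned}$$
Adding them and using that $g$ is $T$-Lipschitz in $u$,
$$V(u')-V(u)\le\langle d,\Delta u+\Delta g\rangle+\tfrac12(1+T)^2\|\Delta u\|^2 .$$
Let $\bar u=u-hPd$, and apply Lemma 5.1 with
$$p=d,\qquad q=hPd,\qquad q'=x(u)-x(\bar u),\qquad q''=\frac{g(u)-g(\bar u)}T .$$
Since $\|\Delta u+\Delta g+q+Tq''\|\le(1+T)\|e\|$, we obtain
$$\langle d,\Delta u+\Delta g\rangle\le-(1-T/T_\kappa)h\|d\|^2+(1+T)\|d\|\|e\| .$$
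This proves (4).

**Average variant.** Here $T\le1/3$, so $\phi^*-f$ is $\frac23$-strongly convex. The maximizer defining $V_+=(\phi^*-f)^*-\phi$ satisfies $\hat x_+=\nabla\phi(u+\nabla f(\hat x_+))$, and $\nabla V_+=q_+:=\hat x_+-x$.

The equations for $\hat x_\pm$ give $\|q_\pm-d_\pm\|\le T\|q_\pm\|$. Therefore $\|q_\pm-d_\pm\|\le\frac32T\|d_\pm\|$.

Cocoercivity and strong convexity of $\phi$ give
$$\langle g,d_\pm\rangle\ge\max\{\|d_\pm\|^2,\ \|g\|^2/K\}.$$
Thus $\|g\|\le K\|d\|$, and
$$\Big(\frac{\|d_+\|+\|d_-\|}2\Big)^2\le\langle g,d\rangle\le K\|d\|^2 .$$
The gradient $r=\nabla V=\frac12(q_++q_-)$ consequently satisfies
$$\|r-d\|\le\tfrac32T\sqrt K\,\|d\|\le\|d\|/(2\kappa).$$
It follows that $\|P^{1/2}(r-d)\|\le\frac12\|P^{1/2}d\|$, and so $\langle r,Pd\rangle\ge\frac12\|d\|^2$.

Now $V=\frac12[(\phi^*-f)^*-(\phi^*+f)^*]$ is a $1$-smooth function minus a convex one, so (4) follows as in (10). Strong concavity of the objective defining $V_+$, and its upper bound $f(x)+\langle g,z-x\rangle-\frac13\|z-x\|^2$, give
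$$f(x)+\tfrac13\|q_+\|^2\le V_+\le f(x)+\tfrac34\|g\|^2 .$$
Together with (10), this yields $V-f_*\ge\frac13\|r\|^2\ge\frac1{12}\|d\|^2$ and the upper bound in (5). $\square$

### Proof of Theorems 6.1 and 6.3(a)

Suppose that $V(u_t)\le V(u_0)$. By (5), $\|d_t\|$ is bounded by a constant depending only on the instance and $u_0$. Hence $\|e_t\|=O(h^2\|d_t\|)$ in (2). For small $h$, inequality (4) gives
$$V(u_{t+1})\le V(u_t)-\tfrac h{2C}\|d_t\|^2.\tag{11}$$
By induction, (11) holds for all $t$. Summing it proves the first claim.

On a regular instance, $\|g\|\le K\|d\|$ for all three variants. Strong convexity of $f$ gives $f(x)-f_*=O(\|g\|^2)$. By (5), $V-f_*$ is then bounded above and below by constant multiples of $\|d\|^2$. So (11) makes $V-f_*$ decay geometrically, and $f(x)-f_*=O(\|d\|^2)$ decays with it. $\square$

### Proof of Lemma 5.3

Near the circle through $u$, use the coordinates $e^{i\vartheta}(u+\xi)$ with $\xi\perp iu$. Decompose
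$$F(u+\xi)=\nu(\xi)\,i(u+\xi)+R(\xi),\qquad\nu(\xi)\in\mathbb R,\quad R(\xi)\perp iu .$$
By equivariance, the flow is $\dot\vartheta=\nu(\xi)$, $\dot\xi=R(\xi)$. We have $\nu(0)=\omega$ and $R(0)=0$, and $DR(0)$ is the map induced by $J$. So the circle is an exponentially attracting periodic orbit. Persistence follows from the implicit function theorem applied to $R$.

There are a positive definite quadratic form $U(\xi)$ and numbers $\lambda,\delta>0$ such that $\dot U\le-\lambda U$ on $N=\{U\le\delta\}$. Regard $U$ as a smooth function near the circle. For $z\in N$ and small $h$ and $e$, Taylor's theorem gives
$$U\big(z+h(F(z)+e)\big)\le(1-\lambda h)U(z)+Ch(\|e\|+h).$$
Hence $N$ is preserved when $h$ and $\|e\|$ are small enough.

Choose $\delta$ so that $F\ne0$ on $N$. Since $g=0$ implies $F=0$, we have $f(x)>0=f_*$ on $N$. Compactness gives the required lower bounds. $\square$

### Proof of Lemma 5.4

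**Removing strong convexity.** Put
$$M=1-b,\qquad\bar y_j=y_j-\epsilon v_j,\qquad\bar H_j=H_j-\epsilon I,\qquad\bar\varphi_j=\varphi_j-\tfrac\epsilon2\|v_j\|^2 .$$
Then $\frac b2I\preceq\bar H_j\prec MI$, and the two equalities in (7) hold for the barred data. For $j\neq k$, since $4\epsilon/b\le\frac12$, condition (8) gives
$$\bar\varphi_j-\bar\varphi_k-\langle\bar y_k,v_j-v_k\rangle>\tfrac\epsilon2\|v_j-v_k\|^2+\tfrac4b\|y_j-y_k\|^2\ge\tfrac2b\|\bar y_j-\bar y_k\|^2.\tag{12}$$

**Local models.** Near the circle $\Gamma_j=\{e^{it}v_j\}$, define a smooth invariant function by
$$\bar\phi_j\big(e^{it}(v_j+\xi)\big)=\bar\varphi_j+\langle\bar y_j,\xi\rangle+\tfrac12\langle\xi,\bar H_j\xi\rangle\qquad(\xi\perp iv_j).$$
Since $\bar y_j\perp iv_j$, its gradient at $v_j$ is $\bar y_j$. Its Hessian there agrees with $\bar H_j$ as a quadratic form on $(iv_j)^\perp$. Differentiating $\nabla\bar\phi_j(e^{it}v_j)=e^{it}\bar y_j$ shows that the Hessian maps $iv_j$ to $i\bar y_j$. So the Hessian equals $\bar H_j$.

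**Inequality (3) on the circles.** Let $R_{jk}(t)$ be the left side of (3) for $z=e^{it}v_j$ and $z'=v_k$, computed from the local models. With $w_j=v_j-\bar y_j/M$,
$$R_{jk}(t)=R_{jk}(0)+\langle\bar y_k,(1-e^{it})w_j\rangle .$$
We have $\langle\bar y_j,iw_j\rangle=0$. Moreover,
$$iw_j=(I-\bar H_j/M)\,iv_j\ne0,\qquad i\bar y_j=\bar H_j(I-\bar H_j/M)^{-1}iw_j,$$
so $\langle\bar y_j,w_j\rangle\ge\frac b2\|w_j\|^2$. Put $\zeta=|1-e^{it}|\,\|w_j\|$ and use $1-\cos t=\frac12|1-e^{it}|^2$. Then
$$R_{jk}(t)\ge R_{jk}(0)+\tfrac b4\zeta^2-\zeta\|\bar y_j-\bar y_k\| .$$
For $j=k$, this is positive unless $e^{it}=1$. For $j\ne k$, it is at least $R_{jk}(0)-\frac1b\|\bar y_j-\bar y_k\|^2$, which is positive by (12) because $\frac1{2M}<\frac1b$.

The circles are therefore disjoint. Indeed, at a common point, the two strict inequalities (3) would have left sides with a nonpositive sum.

**Extension.** For two close points near the same circle, the left side of (3) is
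$$\tfrac12\langle z-z',(H-H^2/M)(z-z')\rangle+o(\|z-z'\|^2),$$
uniformly, where $H$ is the Hessian of the local model and $0\prec H\prec MI$. So (3) holds for all such pairs within some fixed distance of each other. For the other pairs, it extends from the circles to a neighbourhood by strictness and compactness.

Thus (3) holds on a thin invariant neighbourhood $E$ of the circles. Apply Theorem 4.1 and add $\frac\epsilon2\|z\|^2$. The result $\phi_1$ is $\epsilon$-strongly convex and $(1-b+\epsilon)$-smooth. It is $C^\infty$ and invariant inside $E$, with the prescribed derivatives.

Let $\phi_2$ be a mollification of $\phi_1$. Let $\chi$ be a smooth cutoff, compactly supported inside $E$ and equal to $1$ near the circles. As the mollification radius shrinks, $\phi_2\to\phi_1$ in $C^2$ on the support of $\chi$. Hence $\phi_2+\chi(\phi_1-\phi_2)$ eventually has the claimed Hessian bounds. Averaging it over rotations preserves these bounds and does not change it near the circles. $\square$

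### Proof of Theorem 6.2

Let $s=s_1\in\{1,-1\}$, so that $F=sP[\nabla\phi(u-sg)-\nabla\phi(u)]$.

**Step 1: a planar configuration.** Write $\mathsf e(t)=(\cos t,\sin t)$, and fix $\nu$ with $T_\kappa/T<\nu<1$. Set
$$q=\mathsf e(0),\qquad x=\nu\cos\psi\;\mathsf e(\psi),\qquad g=T_\kappa\cos^2\psi\;\mathsf e(2\psi),\qquad p=-\mathsf e(3\psi).$$
Direct calculation gives
$$\langle x,q\rangle>\|x\|^2,\qquad\langle x,g\rangle>\|g\|^2/T,\qquad\langle p,q+g\rangle=\cos\gamma-T_\kappa\cos^3\psi=0 .$$
The angle between $p$ and $q$ is $\gamma$. By the equality case of the Kantorovich inequality, there is a real symmetric $P$ with eigenvalues $1,\kappa^2$ such that $P^{-1}q$ is a positive multiple of $p$.

Put $(u,v)=(q+g,q)$ if $s=1$, and $(u,v)=(q,q+g)$ if $s=-1$. In both cases,
$$v=u-sg,\qquad\langle v,P^{-1}u\rangle=0,\qquad\langle x,u\rangle>\|x\|^2,\qquad\langle x,v\rangle>\|x\|^2 .$$
In particular, $u,v$ is a basis of $\mathbb R^2$ and $u+v\ne0$. By (9), there are real symmetric $2\times2$ matrices with
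$$S_0u=x,\qquad S_1v=x,\qquad Q_0x=g,\qquad0\prec S_0,S_1\prec I,\qquad0\prec Q_0\prec TI .$$

**Step 2: a complex perturbation.** The vector $P^{-1}u$ is orthogonal to $v$, whereas $x$ is not. So there is $n\in\mathbb R^2$ with $\langle n,x\rangle=0$ and $\langle n,P^{-1}u\rangle=-1$. For small $\delta,\omega\ge0$, put
$$Q=Q_0+i\delta\,\frac{nx^\top-xn^\top}{\|x\|^2},\qquad v_1=u-sQx=v-is\delta n,\qquad y_1=x+is\omega P^{-1}u,$$
and let $v_0=u$, $y_0=x$. The matrix $Q$ is Hermitian, with $0\prec Q\prec TI$. We have
$$sP(y_1-y_0)=i\omega u,\qquad\langle iv_j,y_j\rangle=0,\qquad\langle y_1-y_0,v_1-v_0\rangle=\omega\delta.\tag{13}$$

Write $\xi=\xi_R+i\xi_I$ with $\xi_R,\xi_I\in\mathbb R^2$. For $\rho\in(0,1)$ and small $w\in\mathbb R^2$, let $B$ be the real matrix with $Bu=0$ and $Bv=w$. Define symmetric maps by
$$H_0\xi=(\rho\xi_R+B\xi_I)+i(B^\top\xi_R+S_0\xi_I),\qquad H_1^\circ\xi=\rho\xi_R+iS_1\xi_I .$$
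Then $H_0(iu)=ix$ and $H_1^\circ(iv)=ix$. Choose a symmetric $H_1=H_1^\circ+O(\delta+\omega)$ with $H_1(iv_1)=iy_1$. For fixed $\rho$ and all small $w,\delta,\omega$, condition (7) holds with one value of $b>0$.

**Step 3: stability.** With these data, (6) reads
$$J=sP\,[H_1(I-sQH_0)-H_0]-i\omega ,$$
and $J(iu)=0$. Put $l=iP^{-1}v_1$, so that $\langle l,iu\rangle=0$. Using $H_1(iv_1)=iy_1$ and $H_0(iv_1)=(I-sH_0Q)\,ix$, we obtain
$$J^\top l=-\omega r,\qquad r=(I-sH_0Q)P^{-1}u+P^{-1}v_1.\tag{14}$$

At $w=0$ and $\delta=\omega=0$, the map $J$ preserves $\mathbb R^2$ and $i\mathbb R^2$. On $\mathbb R^2$ it equals $-\rho^2PQ_0$, whose eigenvalues are negative. On $i\mathbb R^2$ its range is orthogonal to $l$ by (14), and so lies in $\mathbb R\,iu$. The induced map therefore has two negative eigenvalues and a simple eigenvalue $0$ with eigenvector $iv$.

For small parameters, two eigenvalues keep a negative real part. The third is a simple real eigenvalue $\lambda$, whose eigenvector can be represented as $\xi=\xi_R+iv$ and depends continuously on $J$. By (14),
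$$\lambda\,\langle l,\xi\rangle=-\omega\,\langle r,\xi\rangle,\tag{15}$$
and $\langle l,\xi\rangle$ is close to $\langle v,P^{-1}v\rangle>0$. It remains to make $\langle r,\xi\rangle$ positive.

Set $\delta=\omega=0$ and allow $w\ne0$. Then $\lambda=0$ by (15), so the real part of $J\xi$ vanishes. This gives
$$\rho^2Q_0\,\xi_R=-s(I+s\rho Q_0)w .$$
Consequently
$$\langle r,\xi\rangle=\langle P^{-1}(u+v),\xi_R\rangle-s\langle Q_0P^{-1}u,\rho\xi_R+w\rangle=\langle\zeta_\rho,w\rangle$$
for a vector $\zeta_\rho$ independent of $w$. As $\rho\to0$,
$$\rho^2\zeta_\rho\to-sQ_0^{-1}P^{-1}(u+v)\ne0 .$$
Fix $\rho$ with $\zeta_\rho\ne0$, and then fix $w$ as a small positive multiple of $\zeta_\rho$. By continuity, $\langle r,\xi\rangle>0$ for all small $\delta$ and $\omega$. So (15) gives $\lambda<0$ whenever $\omega>0$.

**Step 4: interpolation.** Fix a small $\delta>0$. Set $\varphi_0=0$ and $\varphi_1=\langle x,v_1-v_0\rangle+\omega\delta/2$. By (13), the left side of (8) equals $\omega\delta/2$ for both orders of the indices. Since $\|y_1-y_0\|^2=O(\omega^2)$, condition (8) holds if we choose first $\omega>0$ and then $\epsilon>0$ small enough.

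Lemma 5.4 now gives a function $\phi$ for which $u$ is a stable rotation. Take $\Omega=\mu\phi^*$, $\ell(z)=\frac\mu{2\tau}\langle z,Qz\rangle$ and $W(\theta)=P^{1/2}\theta$. This instance is regular, and Lemma 5.3 applies. $\square$

### Proof of Theorem 6.3(b)

Fix a stencil with $m\ge2$. Constants may depend on the stencil but not on $T$. We first treat small $T$. Take
$$P=I,\qquad Q=T\bar Q,\qquad u=(2,1),\qquad x=(1,0),\qquad\bar g=\bar Qx=\tfrac13(2,-i),$$
and let $v_j=u-s_jT\bar g$. Then $\langle iv_j,x\rangle=0$ and $\langle iu,\bar g\rangle=-\frac13$. The vectors $\bar g,i\bar g,iu$ are linearly independent over $\mathbb R$.

**Gradients.** Choose numbers $p_j$, zero for $j\notin\{1,2\}$, with
$$\sum_ja_jp_j=0,\qquad T\sum_ja_js_jp_j=\sum_ja_js_j\langle v_j,u\rangle .$$
This is possible because $a_1a_2(s_2-s_1)\ne0$, and the solution is $O(1/T)$. It is the only step that uses $m\ge2$.

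Let $e_j$ be the vector in the real span of $\bar g,i\bar g,iu$ with
$$\langle\bar g,e_j\rangle=0,\qquad\langle i\bar g,e_j\rangle=p_j,\qquad\langle iu,e_j\rangle=s_j\big(Tp_j-\langle v_j,u\rangle\big).$$
Then $e_0=0$, $\|e_j\|=O(1/T)$ and $\sum_ja_je_j=0$. Put
$$y_j=x+\omega(s_j\,iu+e_j),\qquad\omega=\eta T^3,$$
where $\eta\in(0,1]$ is chosen below. By construction,
$$\sum_ja_jy_j=i\omega u,\qquad\langle iv_j,y_j\rangle=0,\qquad\langle\bar g,y_j-x\rangle=-\omega s_j/3.\tag{16}$$

**Hessians.** Since $\langle x,u\rangle>\|x\|^2$, fact (9) gives a symmetric $0\prec H\prec I$ with $H(iu)=ix$. Let $\Pi$ be the orthogonal projection onto $(iu)^\perp$. Fix $\nu>0$ so small that $0\prec H-\nu s_j\Pi\prec I$ for all $j$.

We have $v_j=u+O(T)$ and $y_j=x+O(T^2)$. So there are symmetric maps $H_j=H-\nu s_j\Pi+O(T)$ with $H_j(iv_j)=iy_j$. For small $T$, they satisfy (7) with a constant $b$ independent of $T$ and $\eta$. Since $\sum a_j=0$ and $\sum a_js_j=1$, equation (6) becomes
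$$J=-\nu\Pi+O(T).$$
The induced map is $-\nu I+O(T)$, which is stable for small $T$.

**Values.** Put $\varphi_j=-s_jT\langle x,\bar g\rangle+\omega Ts_j^2/6$. By (16),
$$\varphi_j-\varphi_k-\langle y_k,v_j-v_k\rangle=\tfrac16\omega T(s_j-s_k)^2 .$$
Take $\epsilon=\omega/(12T)=\eta T^2/12$. Since $\|\bar g\|\le1$, the first term on the right of (8) is at most half of this quantity. The second term is $O(\omega^2/T^2)=O(\eta\,\omega T)$. So (8) holds for a sufficiently small constant $\eta$.

Lemmas 5.4 and 5.3 now give a cycling instance for every $T\le T_0$, where $T_0$ depends only on the stencil. Its layer has $L/\mu\le2/\epsilon=24/(\eta T^2)$.

Set $C=\sqrt{24/\eta}$. For $K\ge(C/T_0)^2$, use the construction at the value $C/\sqrt K$. Its normalized loss is also $T$-smooth for every $T\ge C/\sqrt K$, which proves the claim. $\square$

### Proof of Theorem 6.4

Here $\mu=\beta=1$ and $f(z)=\frac\tau2\langle z,\bar Qz\rangle$.

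**One stencil and one temperature.** Fix a stencil with $m\ge2$ and a temperature $\tau>0$. Take the function $\phi$ from the preceding proof for some $T\le\min\{\tau,T_0\}$. The field of $(T/\tau)\phi$ at temperature $\tau$ equals $T/\tau$ times the field of $\phi$ at temperature $T$. So $\phi_1=(T/\tau)(\phi-\phi(0))$ has a stable rotation at temperature $\tau$. Its Hessians lie in a compact subset of $\{0\prec H\prec I\}$. By invariance, $\nabla\phi_1(0)=0$.

**Confining it to an annulus.** Let $\phi_\circ(z)=\frac14\|z\|^2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Put
$$\tilde\phi(z)=\phi_\circ(z)+\chi\Big(\frac{\log\|z\|}{\Lambda}\Big)\big(\phi_1(z)-\phi_\circ(z)\big).$$
The function $\phi_1-\phi_\circ$ is $O(\|z\|^2)$ and its gradient is $O(\|z\|)$, globally. The first two derivatives of the cutoff are $O(1/(\Lambda\|z\|))$ and $O(1/(\Lambda\|z\|^2))$. Hence $\nabla^2\tilde\phi$ is a convex combination of $\nabla^2\phi_1$ and $I/2$, up to an error $O(1/\Lambda)$.

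For large $\Lambda$, we therefore have $0\prec\nabla^2\tilde\phi\prec I$. Moreover, $\tilde\phi=\phi_1$ near all points $v_j$, and $\tilde\phi=\phi_\circ$ outside the annulus $e^{-2\Lambda}<\|z\|<e^{2\Lambda}$. By Lemma 5.3, the same $\tilde\phi$ has a stable rotation, with all $v_j$ in this annulus, for an open neighbourhood of the parameters $(a,s,\tau)$.

**All stencils and temperatures.** For each $m$, the parameter set is a subset of a Euclidean space. Countably many of these neighbourhoods therefore cover all parameters with $m\ge2$. Let $\tilde\phi_1,\tilde\phi_2,\dots$ be the corresponding functions.

The rescaling $\tilde\phi_k\mapsto R_k^2\,\tilde\phi_k(\cdot/R_k)$ preserves the Hessian bounds and fixes $\phi_\circ$. Since $f$ is a quadratic form, it replaces $F$ by $R_kF(\cdot/R_k)$, and so preserves stable rotations.

Choose $R_k$ so that the rescaled annuli have disjoint closures and tend to infinity. Define $\phi$ as the $k$-th rescaled function on the $k$-th annulus, and as $\phi_\circ$ elsewhere. Then $\phi$ is smooth and invariant, $0\prec\nabla^2\phi\prec I$, and every parameter has a stable rotation.

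On spheres of arbitrarily large radius, $\nabla\phi(z)=z/2$. By convexity, $\phi$ is superlinear, so $\nabla\phi$ is a diffeomorphism of $\mathbb R^4$. Thus $\Omega=\phi^*$ is finite, smooth and $1$-strongly convex. Lemma 5.3 proves (a).

**The convergent methods.** The objective $\ell\circ\nabla\phi$ has compact sublevel sets, and its only critical point is $u=0$. So gradient flow converges to $0$.

For lower and upper LPGD with $\tau<8$, inequality (11) holds. By (10) in the lower case, and by $V\ge f(x)$ in the upper case, the sequence $x(u_t)$ is bounded. Hence $u_t$ is bounded, and $d(u_t)\to0$. Strict convexity of $\phi$ shows that $d_\pm(u)=0$ only if $g=0$, that is, only if $u=0$. Therefore $u_t\to0$, which proves (b). $\square$

### Proof of Corollary 6.5

Take a compact neighbourhood of all costs queried from the trap. Let $\mathcal B$ be a ball containing the unit neighbourhoods of the corresponding solutions. Suppose that $\Omega'$ is closed and convex, with $|\Omega'-\Omega|\le\delta$ on $\mathcal B$ for a small $\delta$.

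For each of these costs $c$, consider the sphere of radius $3\sqrt{\delta/\mu}$ around $x^*(c)$. On this sphere, $\langle c,\cdot\rangle+\Omega'$ exceeds its value at the centre by at least $\frac92\delta-2\delta>0$. By convexity, all its minimizers lie inside the sphere.

The forward solution, the loss gradient and the perturbed solutions thus change by $O(\sqrt\delta)$, and so does $G$. For small $\delta$, this is an error that the trap tolerates, and the lower bounds on the update and the loss persist.

Finally, finitely many tangent planes approximate each of the convex functions $\Omega-\frac\mu2\|\cdot\|^2$ and $\Omega$ uniformly on a box containing $\mathcal B$. This gives both forms of $\Omega'$. $\square$
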